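\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\slope}{slope}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}

\begin{document}
\title{A Short Proof of Asymptotic Pseudo-Independence for Independently Seeded Golomb Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Soloveychik and Tarokh that two independently and uniformly seeded pseudo-random matrices, built from Golomb sequences of length $n=2^m-1$, are asymptotically independent on average. Every fixed centered mixed moment has expectation $O(1/n)$, and the two primitive polynomials may be arbitrary. The same argument gives almost sure convergence. The proof counts no paths and quotes no equidistribution theorem, not even the semicircular law for these matrices. It rests on the standard description of Kloosterman sums as traces and on Deligne's Riemann hypothesis over finite fields.
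\end{abstract}

\section{Introduction}
The spectrum of a large symmetric matrix of independent random signs follows, after scaling, Wigner's semicircular law \cite{wigner}. Applications often call for matrices that behave in this way but can be reproduced from a few stored bits. For sequences, this need is met by Golomb's shift registers \cite{golomb}. Soloveychik, Xiang, and Tarokh \cite{sxt} used them to define small ensembles of symmetric circulant sign matrices with a semicircular limiting spectrum. Soloveychik and Tarokh \cite[Proposition 2]{st} then stated that matrices drawn independently from the ensembles of two different non-reciprocal primitive polynomials are asymptotically independent on average. That theorem is the subject of this article.

The proof in \cite{st} expands a mixed moment into a sum over paths, and refers to the moment calculation of \cite{sxt} for both the main term and the error. Chan \cite{chan} has recently shown that this calculation is flawed. The paths whose signs cancel identically produce the Gaussian moments rather than the semicircular ones, so the other paths are not negligible. Chan also observed that the eigenvalues are twisted Kloosterman sums, and recovered the semicircular law from a theorem of Katz \cite[Chapter 14]{katz12}. That theorem is built on Deligne's Riemann hypothesis, perverse sheaves, and Tannakian categories. The resulting law describes one matrix at a time and does not determine mixed moments.

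Our approach is to fix an eigenvector and let the seed vary. All the matrices share the Fourier eigenbasis, and in that basis an expected mixed moment factors term by term. It therefore suffices to show that a \textit{single} eigenvalue, as a function of the seed, has nearly semicircular moments. Since we may discard a bounded number of eigenvectors, this comes down to checking that one group of $2\times2$ matrices does not preserve a power of the monomial $xy$. No monodromy group has to be determined, and no result of \cite{sxt,st,katz12} is used. The proof is not elementary: like Chan's proof of the semicircular law, it depends on Deligne's theorem \cite{weil2}, which we need only for sums in one variable.

Several ingredients are borrowed. The eigenvalue formula appears in \cite{chan}. Testing a distribution against symmetric powers is the method of Deligne \cite[Section 3.5]{weil2} and of Katz's Sato--Tate law for Kloosterman sums \cite{katz88}. Ramification arguments like our Lemma~\ref{lem:lines} are familiar from the much more general study of monodromy groups in \cite{katz88,katztiep}. Our contribution is the reduction to single eigenvalues, together with a direct proof of the small part of that theory which it requires.

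Section~\ref{sec:not} fixes the notation. Section~\ref{sec:con} recalls the construction and computes its eigenvalues. The theorem is proved in Section~\ref{sec:ind}. Section~\ref{sec:ex} works out one moment exactly, and Section~\ref{sec:conc} concludes.

\section{Notation}
\label{sec:not}
Throughout, $m\geqslant2$, $q=2^m$, $n=q-1$, $[n]=\{0,\dots,n-1\}$, and $\omega=e^{2\pi\ii/n}$. The normalized trace of an $n\times n$ matrix is $\tr\A=\frac1n\Tr\A$. We write $\tau\colon\F_q\to\F_2$ for the field trace and put $\psi(x)=(-1)^{\tau(x)}$. The semicircular moments are
\begin{equation}
\beta_t=\frac2\pi\int_{-1}^1x^t\sqrt{1-x^2}\,dx,
\end{equation}
and they vanish for odd $t$. The constants implied by $O(\cdot)$ depend only on the exponents $t$ and $s$.

\section{The Pseudo-Random Construction}
\label{sec:con}

\subsection{Golomb Sequences}
Let $f$ be a binary primitive polynomial of degree $m$. Its Golomb sequences are the non-zero words of the cyclic code of length $n$ generated by $(x^n-1)/f(x)$. Equivalently \cite[Chapter 8]{ms}, they are the sequences
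\begin{equation}
\label{eq:golomb}
\varphi(l)=\tau(c_0\alpha^l),\qquad c_0\in\F_q^\times,
\end{equation}
where $\alpha^{-1}$ is a fixed root of $f$. In particular, $\alpha$ generates $\F_q^\times$.

\begin{definition}[\cite{sxt}]
Fix a Golomb sequence $\varphi$ of $f$. A pseudo-random matrix drawn from the ensemble of $f$ is
\begin{equation}
\A_n=\left\{\frac{\varepsilon}{2\sqrt n}(-1)^{\varphi(i-j+a)+\varphi(j-i+a)}\right\}_{i,j=0}^{n-1},
\end{equation}
where the seed $(a,\varepsilon)$ is uniform on $[n]\times\{\pm1\}$.
\end{definition}

\begin{definition}[\cite{st}]
\label{def:ind}
Let $\A_n$ and $\B_n$ be two sequences of such matrices, with limiting spectral moments $\beta_t$, and put
\begin{equation}
Z_n=\tr\left((\A_n^t-\beta_t\I)(\B_n^s-\beta_s\I)\right).
\end{equation}
The sequences are asymptotically independent on average if $\E Z_n\to0$ for all fixed $t,s\geqslant1$. They are asymptotically independent almost surely if $Z_n\to0$ almost surely for all such $t,s$.
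\end{definition}

That the limiting moments are indeed $\beta_t$ will be part of what we prove.

\subsection{The Eigenvalues}
Since $\A_n$ is circulant, each vector $(\omega^{kj})_{j\in[n]}$, $k\in[n]$, is an eigenvector. By (\ref{eq:golomb}), its eigenvalue is
\begin{equation}
\lambda_k=\frac{\varepsilon}{2\sqrt n}\sum_{l\in[n]}\psi(c\alpha^l+c\alpha^{-l})\,\omega^{kl},\qquad c=c_0\alpha^a.
\end{equation}
Squaring is an automorphism of $\F_q^\times$. Hence $z=c^2$ is uniform on $\F_q^\times$, and $\chi_k(\alpha^{2l})=\omega^{kl}$ defines a character of $\F_q^\times$. Substituting $u=c\alpha^l$ and $v=c\alpha^{-l}$, we obtain a twisted Kloosterman sum, as in \cite{chan}:
\begin{equation}
\label{eq:eig}
\lambda_k=\frac{\varepsilon K_k(z)}{2\sqrt n},\qquad K_k(z)=\sum_{uv=z}\psi(u+v)\,\chi_k(u/v).
\end{equation}

\section{Asymptotic Pseudo-Independence}
\label{sec:ind}

\subsection{Two Classical Results}
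We state the quoted results in the language of group representations; see \cite[Chapters 1--2]{katz88} or \cite[Sections 3--4]{fkms}. Let $G$ be the Galois group of the maximal separable extension of $\F_q(T)$ unramified outside $0$ and $\infty$. Every other place has a geometric Frobenius element in $G$, defined up to conjugacy, and $F_z$ denotes the one at $T=z\in\F_q^\times$. The places $0$ and $\infty$ have inertia subgroups $I_0,I_\infty\subset G$. Each $I_p$ has a normal wild subgroup $P_p$, and because the characteristic is two, all finite quotients of $I_p/P_p$ have odd order.

Representations are continuous and finite-dimensional over $\overline{\mathbb Q}_\ell$, for a fixed odd prime $\ell$, and we identify this field with $\mathbb C$. A representation $\sigma$ is \textit{pure} if all eigenvalues of all Frobenius elements have modulus one. It is \textit{tame} at $p$ if it is trivial on $P_p$. Its \textit{slope} is its largest break at $\infty$, that is,
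\[
\slope(\sigma)=\inf\{u>0:\ \sigma\text{ is trivial on }I_\infty^{(u)}\},
\]
where $I_\infty^{(u)}$ is the upper ramification filtration. The slope is zero exactly when $\sigma$ is tame at $\infty$, and a representation that factors through $\sigma$ has no larger slope. A one-dimensional representation of $I_\infty$ has integer slope, by the Hasse--Arf theorem \cite[Proposition 1.9]{katz88}.

\begin{lemma}[{\cite[Theorem 4.1.1 and Section 7.4]{katz88}}]
\label{lem:kl}
There are pure representations $\rho_k\colon G\to SL_2$, $k\in[n]$, and an element $\gamma\in I_0$, such that
\begin{enumerate}
\item[(a)] $\Tr\rho_k(F_z)=K_k(z)/\sqrt q$ for all $z\in\F_q^\times$;
\item[(b)] $\rho_k$ is tame at $0$, and if $k\neq0$, then $\rho_k(\gamma)=\diag(\omega^k,\omega^{-k})$ in a suitable basis;
\item[(c)] $\slope(\rho_k)=1/2$.
\end{enumerate}
\end{lemma}

Here $\rho_k$ is the rank two Kloosterman sheaf with characters $\chi_k,\chi_k^{-1}$, twisted by $(-\sqrt q)^{-\deg}$. For $k\neq0$ these characters are distinct, as $n$ is odd, so $I_0$ acts by $\chi_k\oplus\chi_k^{-1}$ through its quotient $\F_q^\times$. The element $\gamma$ is any preimage of $\alpha^2$.

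\begin{lemma}[{Deligne \cite[Section 3.3]{weil2}; see \cite[Sections 2.3 and 3.6]{katz88}}]
\label{lem:rh}
Let $\sigma$ be a pure representation of $G$ that is tame at $0$. If no non-zero linear functional on its space is invariant under both $I_0$ and $I_\infty$, then
\begin{equation}
\Big|\sum_{z\in\F_q^\times}\Tr\sigma(F_z)\Big|\leqslant\slope(\sigma)\dim(\sigma)\sqrt q.
\end{equation}
\end{lemma}

This is the Riemann hypothesis on the multiplicative group. The assumption gives $H_c^2=0$, so only $H_c^1$ contributes to the trace formula. Its dimension is the Swan conductor at $\infty$, which is at most $\slope(\sigma)\dim(\sigma)$, and its Frobenius eigenvalues have modulus at most $\sqrt q$.

\subsection{Independence on Average}
We must verify the assumption of Lemma~\ref{lem:rh} for symmetric powers of $\rho_k$. The element $\gamma$ will leave only one candidate for an invariant, and the next lemma will exclude it.

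\begin{lemma}
\label{lem:lines}
The group $\rho_k(I_\infty)$ does not preserve any unordered pair of distinct lines through the origin.
\end{lemma}
\begin{proof}
A character of $I_\infty$ that factors through $\rho_k$ has integer slope at most $1/2$, so it is trivial on $P_\infty$. Suppose that a pair of lines is preserved. The sign of the induced permutation is such a character, and $I_\infty/P_\infty$ has no quotient of order two. Hence each line is preserved. The actions on the two lines are again such characters. Thus $\rho_k$ is trivial on $P_\infty$, contrary to Lemma~\ref{lem:kl}(c).
\end{proof}

\begin{prop}
\label{prop:one}
We always have $|\lambda_k|\leqslant\sqrt{q/n}$. Moreover, for each fixed $t\geqslant1$ and all but at most $t^2$ values of $k\in[n]$,
\begin{equation}
\E\lambda_k^t=\beta_t+O(n^{-1/2}).
\end{equation}
\end{prop}
\begin{proof}
By Lemma~\ref{lem:kl}, the eigenvalues of $\rho_k(F_z)$ are $e^{\pm\ii\theta}$ for some real $\theta$, and (\ref{eq:eig}) becomes $\lambda_k=\varepsilon\sqrt{q/n}\cos\theta$. This gives the first claim. Also,
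\[
\Tr\Sym^j\rho_k(F_z)=\frac{\sin(j+1)\theta}{\sin\theta}=U_j(\cos\theta),
\]
where $U_j$ is the Chebyshev polynomial of the second kind, of degree $j$. For $j\geqslant1$ its semicircular mean is $\frac2\pi\int_0^\pi\sin((j+1)\theta)\sin\theta\,d\theta=0$. Therefore $x^t=\beta_t+\sum_{j=1}^tb_jU_j(x)$, with coefficients $b_j$ independent of $n$. Since $\varepsilon^t\beta_t=\beta_t$ and $q/n=1+1/n$,
\begin{equation}
\label{eq:cheb}
\lambda_k^t-\beta_t=\varepsilon^t\sum_{j=1}^tb_j\Tr\Sym^j\rho_k(F_z)+O(1/n).
\end{equation}

Discard the at most $t^2$ values of $k$ for which $\omega^k$ has order at most $t$, and let $1\leqslant j\leqslant t$. The linear functionals on $\Sym^j\rho_k$ are the homogeneous polynomials of degree $j$ in the coordinates $x,y$ given by Lemma~\ref{lem:kl}(b). Substitution of $\rho_k(\gamma)$ multiplies $x^uy^{j-u}$ by $\omega^{k(2u-j)}$, which equals one only if $2u=j$. So a non-zero $I_0$-invariant polynomial must be a multiple of $(xy)^{j/2}$, with $j$ even. Its zero set is a pair of lines, so by Lemma~\ref{lem:lines} it is not $I_\infty$-invariant.

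The representation $\Sym^j\rho_k$ is pure and tame at $0$, and has dimension $j+1$ and slope at most $1/2$. By Lemma~\ref{lem:rh}, the $j$-th trace in (\ref{eq:cheb}) has an average over $z$ of modulus at most $(j+1)\sqrt q/(2n)=O(n^{-1/2})$.
\end{proof}

Averaging over $k$ gives $\E\tr\A_n^t=\beta_t+O(n^{-1/2})$, which justifies the centering in Definition~\ref{def:ind}. The main theorem now follows.

\begin{prop}
\label{prop:main}
For each $m$, let $f_m$ and $g_m$ be any binary primitive polynomials of degree $m$, and let $\A_n$ and $\B_n$ be drawn independently from their ensembles. Then for all fixed $t,s\geqslant1$,
\begin{equation}
\E\tr\left((\A_n^t-\beta_t\I)(\B_n^s-\beta_s\I)\right)=O(1/n).
\end{equation}
In particular, $\A_n$ and $\B_n$ are asymptotically independent on average.
\end{prop}
\begin{proof}
Let $\lambda_k$ and $\mu_k$ be the eigenvalues of $\A_n$ and $\B_n$ on their common eigenvector $(\omega^{kj})_j$. The seeds are independent, so
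\begin{equation}
\E Z_n=\frac1n\sum_{k\in[n]}(\E\lambda_k^t-\beta_t)(\E\mu_k^s-\beta_s).
\end{equation}
Apply Proposition~\ref{prop:one} to each ensemble. Every term of the sum is $O(1)$, and all but at most $t^2+s^2$ of them are $O(1/n)$. Hence the sum is $O(1)$.
\end{proof}

This contains \cite[Proposition 2]{st}. The assumption made there, that $f_m$ and $g_m$ are different and non-reciprocal, is not needed. The proof also applies unchanged if the signs $\varepsilon$ are fixed and only the two shifts are random.

\subsection{Almost Sure Independence}
An almost sure version is asserted without proof in \cite{st}. It follows from the same argument applied to two eigenvalues at a time.

\begin{prop}
\label{prop:as}
Under the assumptions of Proposition~\ref{prop:main}, $\E Z_n^2=O(1/n)$. Almost surely, $Z_n\to0$, $\tr\A_n^t\to\beta_t$, and $\tr\B_n^s\to\beta_s$.
\end{prop}
\begin{proof}
Put $r=\max(t,s)$. Call $(k,l)\in[n]^2$ \textit{generic} if $uk+vl\not\equiv0\pmod n$ for all integer pairs $(u,v)\neq(0,0)$ with $|u|,|v|\leqslant r$. Each of these congruences has at most $rn$ solutions, so only $O(n)$ pairs are not generic.

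Let $(k,l)$ be generic and $1\leqslant i,j\leqslant r$. The functionals on $\Sym^i\rho_k\otimes\Sym^j\rho_l$ are the polynomials homogeneous of degree $i$ in $x,y$ and of degree $j$ in a second pair of coordinates $x',y'$. A non-zero one fixed by $\gamma$ must be a multiple of $(xy)^{i/2}(x'y')^{j/2}$, with $i,j$ even. If $I_\infty$ fixed it too, then by unique factorization $\rho_k(I_\infty)$ would preserve the pair of lines $xy=0$, contrary to Lemma~\ref{lem:lines}. Lemma~\ref{lem:rh} and (\ref{eq:cheb}) now give
\[
C_{kl}:=\E\left[(\lambda_k^t-\beta_t)(\lambda_l^t-\beta_t)\right]=O(n^{-1/2}).
\]
For the other pairs, $C_{kl}=O(1)$. The same bounds hold for the numbers $D_{kl}$ defined in this way from $\B_n$ and $s$. Therefore
\[
\E Z_n^2=\frac1{n^2}\sum_{k,l}C_{kl}D_{kl}=O(1/n),\qquad
\E(\tr\A_n^t-\beta_t)^2=\frac1{n^2}\sum_{k,l}C_{kl}=O(n^{-1/2}),
\]
and likewise for $\B_n$. These bounds are summable over $n=2^m-1$, so Markov's inequality and the Borel--Cantelli lemma finish the proof.
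\end{proof}

\section{An Exact Example}
\label{sec:ex}
In place of simulations, we check the case $t=s=2$ by hand. The diagonal entries of $\A_n^2$ equal $1/4=\beta_2$. For $i\neq j$ and $y=\alpha^{i-j}$,
\[
[\A_n^2]_{ij}=\frac1{4n}\sum_{x\in\F_q^\times}\psi\big(c(1+y)(x/y+1/x)\big).
\]
The single term with $x^2=y$ equals one, and each of the other $n-1$ terms has mean $-1/n$ over $c\in\F_q^\times$. So every off-diagonal entry of $\E\A_n^2$ is $1/(4n^2)$, and the same holds for $\E\B_n^2$. It follows that $\E Z_n=(n-1)/(16n^4)$ for any two primitive polynomials of degree $m$, in agreement with Proposition~\ref{prop:main}.

\section{Conclusions}
\label{sec:conc}
Independently and uniformly seeded matrices from the construction of \cite{sxt} are asymptotically independent because they share an eigenbasis in which almost every individual eigenvalue is asymptotically semicircular. Given the Kloosterman sheaf and Deligne's theorem, the latter fact needs only one diagonal matrix and the observation that $1/2$ is not an integer. This yields the rate $O(1/n)$ for each expected centered mixed moment, as well as almost sure convergence.

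\end{document}
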